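\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\EE{\mathbf{E}}
\def\cS{\mathcal{S}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\cQ{\mathcal{Q}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\Var{\operatorname{Var}}
\def\Ent{\operatorname{Ent}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{On the Dynamical Transition of Bolthausen's Spin Glass\\ and of the Pure Ising $p$-Spin Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bolthausen's variant of the Sherrington-Kirkpatrick model couples Ising spins of mean $m$ through a centered Gaussian pair interaction. We show that its dynamical transition occurs at the inverse temperature $\beta_d$ where a scalar fixed point equation acquires a positive solution. For $\beta<\beta_d$, the stationary Glauber dynamics loses its overlap with the initial state in any diverging time, and for typical disorder the Gibbs measure can be sampled in polynomial time with vanishing error in total variation. Both statements also hold for every finite mixture of Ising $p$-spin models without external field. Between $\beta_d$ and the static threshold $\beta_c$, we treat Bolthausen's model and the pure $p$-spin model without field. There, the overlap stays at the largest fixed point for an exponentially long time, the Gibbs measure shatters into clusters with an explicit complexity, and samplers that are stable under perturbations of the disorder fail. In Bolthausen's model, this second regime is nonempty exactly when $m^2>1/3$, and it lies strictly inside the de Almeida-Thouless region.
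\end{abstract}

\section{Introduction and Main Results}

Fix $m\in(-1,1)$ and let $\pi$ be the law of $\varsigma-m$, where $\varsigma\in\{-1,1\}$ has mean $m$. It is a centered measure on $\cS:=\{-1-m,1-m\}$ with variance $v:=1-m^2$. For $\beta>0$ and a nonzero polynomial $\xi(q)=\beta^2\sum_{p\geq2}c_p^2q^p$, define on $\bR^N$
\be\label{eq:model}
H(\sigma):=X(\sigma)-\frac N2\xi\big(R(\sigma,\sigma)\big),\qquad
X(\sigma):=\sum_{p\geq 2}\frac{\beta c_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p\leq N}g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}.
\ee
Here $R(\sigma,\sigma'):=\sigma\cdot\sigma'/N$ and the $g$'s are independent standard Gaussians, so $X$ has covariance $N\xi(R)$. On $\cS^N$ we consider the weights $w:=e^{H}\pi^{\otimes N}$, their sum $Z$, and the Gibbs measure $\mu:=w/Z$. Note that $\bE Z=1$. If $m=0$, the correction in \eqref{eq:model} is constant and $\mu$ is the usual mixed Ising $p$-spin measure without field. We single out two cases:
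\begin{itemize}
\item[(B)] $\xi(q)=\beta^2q^2/2$ with arbitrary $m$, the model of Bolthausen \cite{Bolt};
\item[(P)] $\xi(q)=\beta^2q^p$ with $p\geq3$ and $m=0$, the pure $p$-spin model.
\end{itemize}

Model (B) was designed to test how far second moment arguments can go in the Sherrington-Kirkpatrick (SK) model with a field. Its de Almeida-Thouless (AT) condition reads $\beta v\leq1$. Brennecke and Schertzer \cite{BS} showed, by an entropy argument borrowed from the random energy model, that for large $|m|$ the quenched and annealed free energies separate before this condition fails. Their mechanism suggests a discontinuous glass transition. In the theory of Kirkpatrick and Thirumalai \cite{KT}, such a transition is preceded by a dynamical one, which neither the free energy nor the AT condition detects. We prove that this transition takes place and locate it.

For independent $s\sim\pi$ and $z\sim\mathcal N(0,1)$, set
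\[
\Gamma(r):=E\big[E(s\mid \sqrt r s+z)^2\big],\qquad \psi(r):=\frac12\int_0^r\Gamma,\qquad
\Phi(q):=\psi(\xi'(q))-\frac12\big(q\xi'(q)-\xi(q)\big).
\]
The function $\Gamma$ increases strictly from $0$ to $v$, with $\Gamma'(r)=E\Var(s\mid\sqrt rs+z)^2$, and $\Phi'(q)=\frac12\xi''(q)(\Gamma(\xi'(q))-q)$. Let $q_*$ be the largest solution of
\be\label{eq:fp} q=\Gamma(\xi'(q)), \ee
and define the dynamical and static thresholds
\[
\beta_d:=\sup\{\beta: q_*=0\}\;\leq\;\beta_c:=\sup\{\beta:\Phi\leq0\text{ on }[0,\infty)\}.
\]
Both conditions are monotone in $\beta$. For the second one, note that $\Phi(q)/\beta^2$ increases strictly with $\beta$ for $q>0$, because $\psi$ is strictly convex. Together with an expansion at $q=0$, this gives
\be\label{eq:below}
\Phi<0\text{ on }(0,\infty)\quad\text{and}\quad \alpha:=v^2\xi''(0)<1\qquad\text{if }\beta<\beta_c.
\ee
In cases (B) and (P), $\beta_c$ is the detection threshold of the associated spiked model \cite{CHL,EKJ,LM}. In case (P) one has $\beta_d<\beta_c$, while in case (B)
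\be\label{eq:third}
\beta_d=\beta_c=1/v\;\text{ if }m^2\leq\tfrac13,\qquad \beta_d<\beta_c<1/v\;\text{ if }m^2>\tfrac13 .
\ee
The value $1/3$ is familiar from matrix estimation and from reconstruction on trees of large degree \cite{LM,LN}. A proof of these relations is included in Lemma \ref{lem:scalar}.

One expects $\beta_d$ to be the threshold for fast relaxation, for shattering and for efficient sampling, see \cite{EMS1,EMS2}. For the SK model, where $\beta_d=\beta_c$, sampling up to the critical point was recently obtained in \cite{DHMR}, and a spectral gap in \cite{OAI}. When the transition is discontinuous, the samplers based on stochastic localization \cite{EMS1,HMP} stop before $\beta_d$, and this gap is predicted to be intrinsic to that method \cite{GDKZ}. On the other side, shattering is known for large $p$ \cite{EA,EMS2,GJK}, with an asymptotically sharp threshold as $p\to\infty$ in \cite{EA}, and close to a discontinuous static transition \cite{AES}. For sparse graphs, Montanari and Semerjian \cite{MS} bound the relaxation time in terms of a point-to-set correlation length. We are not aware of an earlier result that reaches $\beta_d$ from either side in a fixed, fully connected Ising model with $\beta_d<\beta_c$.

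Let $(\sigma(\tau))_{\tau\geq0}$ be the Glauber dynamics with $\sigma(0)\sim\mu$, in which each spin is resampled at rate one from its conditional law under $\mu$. Limits are taken as $N\to\infty$, and w.h.p.\ means with probability tending to one.

\begin{theorem}\label{thm:1}
Let $m$ and $\xi$ be as in \eqref{eq:model}, and let $\beta<\beta_d$.
\begin{enumerate}
\item[(a)] For every sequence $\tau_N\to\infty$, we have $R(\sigma(0),\sigma(\tau_N))\to0$ in probability.
\item[(b)] There is a randomized algorithm that takes the disorder as input, performs in expectation at most $N^{C}$ elementary operations on real numbers, with $C=C(m,\xi)$, and returns a configuration with law $\widehat\mu$ and a number $\widehat Z$ such that
\[ d_{\rm TV}(\widehat\mu,\mu)\to0\quad\text{and}\quad \widehat Z/Z\to1\quad\text{in probability.}\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:2}
Consider case (B) or (P), let $\beta_d<\beta<\beta_c$, and set $\Sigma:=-\Phi(q_*)>0$. There are $b,c>0$ with the following properties.
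\begin{enumerate}
\item[(a)] If $\tau_N\to\infty$ and $\tau_N\leq e^{cN}$, then $R(\sigma(0),\sigma(\tau_N))\to q_*>0$ in probability.
\item[(b)] For every $\epsilon>0$ there is $\gamma>0$ such that w.h.p.\ there are sets $\cC_i\subset\cS^N$ whose Hamming neighborhoods $\cC_i^+$ of radius $bN$ are disjoint and which satisfy
\[
\sum_i\mu(\cC_i)\geq1-\epsilon,\qquad \Big|\frac1N\log\mu(\cC_i)+\Sigma\Big|\leq\epsilon,\qquad \mu(\cC_i^+\setminus\cC_i)\leq e^{-\gamma N}\mu(\cC_i).
\]
\item[(c)] Fix $\theta\in(0,1]$, let $X'$ be an independent copy of $X$, and let $\mu^\theta$ be the Gibbs measure with $X$ replaced by $\sqrt{1-\theta}X+\sqrt\theta X'$. W.h.p., every coupling of $\mu$ and $\mu^\theta$ has mean Hamming distance at least $bN/2$.
\end{enumerate}
\end{theorem}

Following \cite{EMS1}, call a sampler stable if the perturbation in (c) moves its output law by a normalized transport distance that vanishes as $N\to\infty$ and then $\theta\to0$. By the triangle inequality, (c) prevents such a sampler from approximating $\mu$ within transport distance $o(N)$. We do not prove hardness for all polynomial time algorithms, and we do not claim that our sampler is stable. The point $\beta=\beta_d$ and mixing from a worst-case start below $\beta_d$ are not addressed.

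\section{Proof of Theorem \ref{thm:1}}\label{sec:2}

The main step is a cavity recursion for the resolvent of the dynamics, in which each passage to a longer time scale performs one iteration of \eqref{eq:fp}. For later use we allow $\xi$ to contain a linear term $tq$ with $t\geq0$, that is, we add $\sqrt t\sum_ig_i\sigma_i$ to $X$. This applies to Lemma \ref{lem:comp}, Proposition \ref{prop:tail} and Lemma \ref{lem:FP}, with $\Phi$ and $q_*$ given by the same formulas. Constants may depend on $m$, $\xi$ and fixed small parameters, but never on $N,n,k,j,T$. We write $\nu(f)$ for the integral of $f$, and $o_P(1)$ for a term that vanishes in probability.

For $n\leq N$ we identify $\sigma\in\cS^n$ with $(\sigma,0)\in\bR^N$. This defines $w_n$, $Z_n$, $\mu_n$ and the Glauber generator $-\cL_n$. Overlaps are always normalized by $N$, so $|R|\leq4$. The unnormalized Dirichlet form is
\be\label{eq:dir}
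\cE_n(f):=w_n(f\cL_nf)=\sum_{\{\sigma,\sigma'\}}\frac{w_n(\sigma)w_n(\sigma')}{w_n(\sigma)+w_n(\sigma')}\big(f(\sigma)-f(\sigma')\big)^2,
\ee
where the sum runs over neighboring configurations.

We mostly work under the planted law $\bP^*:=Z\cdot\bP$, which acts as $Z_n\cdot\bP$ on the system with $n$ spins. With the Markov kernel $G_{n,T}:=(1+T\cL_n)^{-1}$, set
\[
\EE_{n,T}\,\varphi:=\bE\sum_{\sigma,\sigma'\in\cS^n}w_n(\sigma)G_{n,T}(\sigma,\sigma')\varphi(\sigma,\sigma').
\]
The limit $T=\infty$ corresponds to two independent samples from $\mu_n$. If $\varphi$ is a positive semidefinite kernel, such as a power of $R$, this expression is nonnegative and nonincreasing in $T$ by the spectral theorem. It stays nonnegative and can only decrease when $G_{n,T}$ is replaced by one of its powers or by $e^{-\tau\cL_n}$ with $\tau\geq T$. So a stationary pair joined by any of these kernels satisfies, for $j\geq0$,
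\be\label{eq:mono}
\bE^*R^2\leq\EE_{n,T}R^2=:\rho_n(T),\qquad \bE^*e^{j|R|}\leq 2\,\bE^*\cosh(jR)\leq2\,\EE_{n,T}e^{jR}.
\ee

Let $\Omega$ be the event that $\|\nabla^2H\|\leq C$ and $\|\nabla^3H\|\leq C/\sqrt N$ on $[-2,2]^N$, in the norms of multilinear forms. By the usual net bound for Gaussian tensors, $\bP(\Omega^c)$ decays at any prescribed exponential rate if $C$ is large. Since $\bE Z_n^2\leq e^{N\xi(4)}$, we can fix $C$ so that $\bE Z_n\mathbf 1_{\Omega^c}\leq e^{-N}$ for all $n$.

Now add $k\geq1$ spins $s\in\cS^k$ to $\sigma\in\cS^n$. The Gaussian field $\Delta(\sigma,s):=H(\sigma,s)-H(\sigma)$ is independent of the smaller system. It satisfies $\bE e^{\Delta}=1$ and has covariance
\be\label{eq:cov}
N\xi(R+s\cdot s'/N)-N\xi(R)=\xi'(R)\,s\cdot s'+O(k^2/N),\qquad R=R(\sigma,\sigma').
\ee
We write $\bE_\Delta$ for the average over $\Delta$. For $F:\cS^k\to\bR$, put
\[
L(\sigma):=\pi^{\otimes k}\big(e^{\Delta(\sigma,\cdot)}\big),\qquad M_F(\sigma):=\pi^{\otimes k}\big(Fe^{\Delta(\sigma,\cdot)}\big),
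\]
and define a nonnegative quadratic form on functions $M:\cS^n\to\bR$ by
\[
\cQ_T(M):=\sup_f\big\{2w_n(fM)-w_n(f^2L)-T\cE_n(f)\big\}.
\]

\begin{lemma}\label{lem:comp}
There is a constant $B\geq1$ such that on $\Omega$ we have $L\geq B^{-k}$ and, for all $F$ and $T>0$,
\[ w_{n+k}\big(F\,G_{n+k,B^kT}F\big)\leq\cQ_T(M_F)+T^{-1}w_{n+k}(F^2).\]
\end{lemma}

\begin{proof}
On $\Omega$, the function $\Delta(\sigma,\cdot)$ is linear up to an error $O(k)$. Since $\pi$ is centered, Jensen's inequality gives $L\geq C^{-k}$. Let $\pi_\sigma:=e^{\Delta(\sigma,\cdot)}\pi^{\otimes k}/L(\sigma)$, and for $f:\cS^{n+k}\to\bR$ let $\bar f(\sigma):=\pi_\sigma(f(\sigma,\cdot))$. We claim that
\be\label{eq:comp}
w_{n+k}\big((f-\bar f)^2\big)+\cE_n(\bar f)\leq B^k\cE_{n+k}(f).
\ee
The measure $\pi_\sigma$ is within a factor $C^k$ of a product measure. The Efron-Stein inequality therefore holds for $\pi_\sigma$ with constant $C^k$, which bounds the first term.

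For the second term, let $\sigma^i$ be $\sigma$ with spin $i$ flipped, and let $\delta_i:=\max_s|\Delta(\sigma^i,s)-\Delta(\sigma,s)|$. On $\Omega$ we have $|\nabla_\sigma\Delta|\leq C\sqrt k$ and $\|\nabla_\sigma^2\Delta\|\leq C\sqrt{k/N}$. Hence $\delta_i\leq Ck$ and $\sum_i\delta_i^2\leq C^k$. Moreover $|\log(\pi_{\sigma^i}/\pi_\sigma)|\leq2\delta_i$. By Cauchy-Schwarz,
\[
\big(\bar f(\sigma^i)-\bar f(\sigma)\big)^2\leq2\sum_s\pi_{\sigma^i}(s)\big(f(\sigma^i,s)-f(\sigma,s)\big)^2+C^k\delta_i^2\Var_{\pi_\sigma}f(\sigma,\cdot).
\]
Multiply by $\min(w_n(\sigma),w_n(\sigma^i))$, which is within a factor two of the coefficient in \eqref{eq:dir}, and sum over $\sigma$ and $i$. Since $w_n(\sigma)\pi_\sigma(s)\leq C^kw_{n+k}(\sigma,s)$ and $\pi_{\sigma^i}\leq C^k\pi_\sigma$, the two sums are at most $C^k\cE_{n+k}(f)$ and $C^kw_{n+k}((f-\bar f)^2)$. This proves \eqref{eq:comp}.

The left side in the lemma equals $\sup_f\{2w_{n+k}(fF)-w_{n+k}(f^2)-B^kT\cE_{n+k}(f)\}$. We conclude by inserting \eqref{eq:comp}, the bound $w_{n+k}(f^2)\geq w_n(\bar f^2L)$, and
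\[ 2w_{n+k}(fF)\leq2w_n(\bar fM_F)+Tw_{n+k}\big((f-\bar f)^2\big)+T^{-1}w_{n+k}(F^2).\qedhere\]
\end{proof}

The next estimate holds at every temperature.

\begin{proposition}\label{prop:tail}
For every $q>q_*$ there is $C$ such that
\be\label{eq:adm}
\EE_{n,T}\,e^{jR}\leq Ce^{jq}\quad\text{for all }n\leq N,\text{ all integers }1\leq j\leq\sqrt N/C\text{ and all }T\geq e^{Cj}.
\ee
In particular, by \eqref{eq:mono}, if $\tau_N\to\infty$ then $|R(\sigma(0),\sigma(\tau_N))|\leq q_*+o_P(1)$ under $\bP^*$.
\end{proposition}

\begin{proof}
Call $q\geq0$ admissible if \eqref{eq:adm} holds for some $C$. The value $4$ is admissible. We show that if $q$ is admissible and $\delta\in(0,1)$, then so is $\Gamma(r)+2\delta$, where $r:=\xi'(q+\delta)+\delta$. The infimum $\bar q$ of the admissible values then satisfies $\bar q\leq\Gamma(\xi'(\bar q))$, which forces $\bar q\leq q_*$.

Let $\Lambda\geq1$ and let $\lambda$ be the reciprocal of a positive integer. Both are fixed in Step 2 in terms of $\delta$. Given $j$, put $k:=j/\lambda$. By enlarging the new constant in \eqref{eq:adm}, we may assume that $k/\sqrt N$ is as small as we wish. Systems with fewer than $k$ spins then have $jR\leq4$, so it suffices to consider $n+k$ spins with $n\geq0$.

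\emph{Step 1: reduction to an inference problem.} The quantity $jR$ is the average of $\lambda\frac{n+k}N\sum_{i\in I}\sigma_i\sigma_i'$ over all sets $I$ of $k$ sites. Jensen's inequality, exchangeability of the sites and positivity of the moments of $s\cdot s'$ give
\[ \EE_{n+k,T}\,e^{jR}\leq\EE_{n+k,T}\,e^{\lambda s\cdot s'}.\]
Write $e^{\lambda s\cdot s'}=\sum_FF(s)F(s')$ as a finite sum. Then $\sum_F\|F\|_\infty^2\leq C^k$.

Let $T_0\geq1$ and $\nu_\eta:=G_{n,T_0}(\eta,\cdot)$. We have $w_n=\sum_\eta w_n(\eta)\nu_\eta$ and
\[ \sum_\eta w_n(\eta)\Var_{\nu_\eta}f=w_n\big(f(1-G_{n,T_0}^2)f\big)\leq2T_0\cE_n(f).\]
For a probability measure $\nu$ put $\bar F:=\nu(M_F)/\nu(L)$. The function $M_F-\bar FL$ has $\nu$-mean zero and is bounded by $2\|F\|_\infty L$. Therefore
\[
2\nu(fM_F)-\nu(f^2L)\leq\frac{\nu(M_F)^2}{\nu(L)}+4\|F\|_\infty\big(\nu(L^2)\Var_\nu f\big)^{1/2}.
\]
It follows that
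\[ \cQ_T(M_F)\leq\sum_\eta w_n(\eta)\frac{\nu_\eta(M_F)^2}{\nu_\eta(L)}+\frac{8T_0}T\|F\|_\infty^2w_n(L^2).\]
Since $\bE_\Delta L^2\leq C^k$, Lemma \ref{lem:comp} yields
\be\label{eq:red}
\EE_{n+k,B^kT}\,e^{jR}\leq\bE\sum_\eta w_n(\eta)J(\nu_\eta)+C^k\Big(\frac{T_0}T+e^{-N}\Big),\qquad J(\nu):=\bE_\Delta\sum_F\frac{\nu(M_F)^2}{\nu(L)}.
\ee
On positive measures, $J$ is homogeneous and subadditive, and $J(\nu)\leq e^{4\lambda k}\nu(1)$. For a probability measure $\nu$, we have $J(\nu)=E_1e^{\lambda s\cdot s'}$ in the following experiment $P_1$. Draw $\sigma\sim\nu$ and $s\sim\pi^{\otimes k}$, draw $\Delta$ from its law tilted by $e^{\Delta(\sigma,s)}$, and let $s'$ be a conditionally independent copy of $s$ given $\Delta$.

\emph{Step 2: concentrated measures.} Separating the terms linear in $s$, we can write
\[ \Delta-\bE\Delta=\sum_{l\leq k}s_l\,g_l\cdot u(\sigma)+g_0\cdot u_0(\sigma,s).\]
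Here $g=(g_0,\dots,g_k)$ are independent standard Gaussian vectors, $u(\sigma)\cdot u(\sigma')=\xi'(R)$, and $|u_0|^2\leq Ck^2/N\leq C$. Call a probability measure $\nu$ concentrated if, with $\bar u:=\nu(u)$,
\[ \nu\big(e^{x\cdot(u-\bar u)}\big)\leq e^{|x|^2/(4\Lambda k)}\quad\text{for all vectors }x.\]
We claim that
\be\label{eq:J}
J(\nu)\leq e^{j(\Gamma(r)+2\delta)}+C\quad\text{if $\nu$ is concentrated and }|\bar u|^2\leq r.
\ee
Under $P_1$ and given $(\sigma,s)$, the vector $g_l$ has mean $s_lu(\sigma)$ for $l\geq1$, and $g_0$ has mean $u_0(\sigma,s)$. Let $P_0$ be the law of $(s,g)$ in which these means are $s_l\bar u$ and $0$. For the laws of $(s,g)$,
\[
E_0\Big(\frac{dP_1}{dP_0}\Big)^2\leq C\max_s\nu^{\otimes2}\Big(e^{|s|^2(u(\sigma)-\bar u)\cdot(u(\sigma')-\bar u)}\Big)\leq Ce^{Ck/\Lambda},
\]
with $C$ independent of $\Lambda$. Under both laws, draw $s'$ from the $P_1$-conditional law of $s$ given $g$. Let $a:=E_0(s\mid g)$. Under $P_0$, the products $a_ls_l$ are i.i.d.\ with mean $\Gamma(|\bar u|^2)\leq\Gamma(r)$, and the $s_l-a_l$ are independent and centered given $(g,s')$. By Hoeffding's inequality, the events
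\[ \{a\cdot s>k(\Gamma(r)+\delta)\}\quad\text{and}\quad\{(s-a)\cdot s'>k\delta\}\]
have $P_0$-probability at most $e^{-4c_0\delta^2k}$, with a universal $c_0>0$. For large $\Lambda$, Cauchy-Schwarz bounds their $P_1$-probability by $Ce^{-c_0\delta^2k}$. Under $P_1$, $a\cdot s'$ has the same law as $a\cdot s$. Hence
\[ P_1\big(s\cdot s'>k(\Gamma(r)+2\delta)\big)\leq Ce^{-c_0\delta^2k},\]
and \eqref{eq:J} follows if $4\lambda\leq c_0\delta^2$.

\emph{Step 3: decomposition.} We split $\nu_\eta$ by exponential tilts, in the spirit of \cite{El}. Given a probability measure $\omega$, let $x_0$ maximize $\log\omega(e^{x\cdot u})-|x|^2/(4\Lambda k)$, and let $\omega'\propto e^{x_0\cdot u}\omega$. Then $x_0=2\Lambda k\,\omega'(u)$, so $\omega'\leq e^{C\Lambda k}\omega$. The maximality of $x_0$ says exactly that $\omega'$ is concentrated.

Start from $\omega=\nu_\eta$, subtract the largest multiple of $\omega'$ that leaves a nonnegative measure, and repeat with the normalized remainder. The support shrinks at every step. Stop as soon as the remaining mass is at most $e^{-4k}$. This writes $\nu_\eta$ as a remainder with $J\leq1$ plus a subconvex combination of concentrated measures $\nu\leq e^{C\Lambda k}\nu_\eta$. Each of them satisfies
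\[
|\nu(u)|^2=\nu^{\otimes2}(\xi'(R))\leq\xi'(q+\delta)+\xi'(4)\,e^{2C\Lambda k}\,\nu_\eta^{\otimes2}(|R|>q+\delta).
\]
Two samples from $\nu_\eta$ are joined by $G_{n,T_0}^2$. Use the admissibility of $q$ with $j$ replaced by $Ak$ for a large integer $A$, and with $T_0=e^{CAk}$. By \eqref{eq:mono},
\[ \bE\sum_\eta w_n(\eta)\,\nu_\eta^{\otimes2}(|R|>q+\delta)\leq Ce^{-\delta Ak}.\]
By Markov's inequality, all the pieces satisfy $|\nu(u)|^2\leq r$, except on a set of $(H,\eta)$ of planted probability at most $Ce^{-4k}$. So the first term on the right of \eqref{eq:red} is at most $e^{j(\Gamma(r)+2\delta)}+C$. The second is bounded once $T\geq C^kT_0$. Thus $\Gamma(r)+2\delta$ is admissible.
\end{proof}

Once the overlap is small, the strict AT condition makes it contract.

\begin{proposition}\label{prop:contr}
Suppose that $\xi'(0)=0$ and $\alpha<1$. There are $\vartheta\in(0,1)$, $\epsilon>0$ and $A,C\geq1$ such that for $n+2\leq N$, $j\geq1$ and $T\in[1,\infty]$,
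\[ \rho_{n+2}(AT)\leq\vartheta\rho_n(T)+C\big(N^{-1}+T^{-1}+e^{-j\epsilon}\EE_{n,T}\,e^{jR}\big).\]
\end{proposition}

\begin{proof}
The case $T=\infty$ follows by taking a limit. Let $k=2$, $F=s_1s_2$, $M=M_F$ and $A=B^2A_0$ with $A_0\geq1$. Exchangeability and Lemma \ref{lem:comp} give
\[ \rho_{n+2}(AT)\leq\bE\mathbf 1_\Omega\cQ_{A_0T}(M)+C(N^{-1}+T^{-1}).\]
Put $G:=G_{n,T}$, $V:=GM$ and $Y:=(1-L)V$, so that $M=LV+T\cL_nV+Y$. From the definition of $\cQ$, the inequality $G^2\leq G$ and the bound $L\geq B^{-2}$, we get on $\Omega$
\begin{align*}
\cQ_{A_0T}(LV)&\leq w_n(LV^2)\leq w_n(MGM)+w_n\big((L-1)V^2\big),\\
\cQ_{A_0T}(T\cL_nV)&\leq T\cE_n(V)/A_0\leq w_n(MGM)/A_0,\\
\cQ_{A_0T}(Y)&\leq B^2w_n(YGY).
\end{align*}
The right sides are always nonnegative, so we may drop $\mathbf 1_\Omega$ when averaging them.

Let $\sigma^1,\dots,\sigma^4$ be a stationary Markov chain with kernel $G$. It is independent of $\Delta$. Write $M_a,L_a$ for the values at $\sigma^a$ and $R_{ab}$ for the overlaps. By reversibility, $w_n(MGM)$, $w_n((L-1)V^2)$ and $w_n(YGY)$ equal $Z_n$ times the means of
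\[ M_1M_2,\qquad M_1(L_2-1)M_3,\qquad M_1(L_2-1)(L_3-1)M_4.\]
By \eqref{eq:cov},
\[ \bE_\Delta\prod_ae^{\Delta(\sigma^a,s^a)}=\exp\Big(\sum_{a<b}\xi'(R_{ab})\,s^a\cdot s^b\Big)+O(1/N).\]
Expand in the variables $\xi'(R_{ab})=O(|R_{ab}|)$ and view each monomial as a multigraph on the indices $a$. The coordinates of $s^a$ are independent and centered, so a vertex of degree one contributes zero. An isolated vertex also contributes zero, whether it carries $M$ or $L-1$. Every surviving multigraph thus has at least as many edges as vertices. Consequently, the last two products have $\Delta$-average $O(\sum_{a<b}|R_{ab}|^3+1/N)$, and
\[ \bE_\Delta M_1M_2=\alpha^2R_{12}^2+O(|R_{12}|^3+1/N).\]
Now use $|R|^3\leq\epsilon R^2+64e^{j(|R|-\epsilon)}$ and \eqref{eq:mono}. The averaged errors are at most
\[ D:=C\big(\epsilon\rho_n(T)+e^{-j\epsilon}\EE_{n,T}\,e^{jR}+1/N\big),\]
with $C$ independent of $\epsilon$. By the triangle inequality,
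\[
\big(\bE\mathbf 1_\Omega\cQ_{A_0T}(M)\big)^{1/2}\leq\big(1+A_0^{-1/2}\big)\big(\alpha^2\rho_n(T)+D\big)^{1/2}+BD^{1/2}.
\]
It remains to square, apply Young's inequality, and choose first $A_0$ large and then $\epsilon$ small.
\end{proof}

To pass from $\bP^*$ to $\bP$, we use the replica symmetric bound on the Franz-Parisi potential \cite{FP}. For pair interactions it appears in \cite{EK}.

\begin{lemma}\label{lem:FP}
For every $\epsilon>0$ there is $c>0$ such that the following holds for large $N$ and all $n\leq N$. If $\sigma^0\sim\mu_n$, then with $\bP^*$-probability at least $1-e^{-cN}$,
\[ w_n\big(R(\cdot,\sigma^0)\in I\big)\leq\exp\Big(N\sup_I\Phi+N\epsilon\Big)\quad\text{for all }I\subset[0,4].\]
\end{lemma}

\begin{proof}
By a Gaussian shift, $\sigma^0$ has law $\pi^{\otimes n}$, and $H=H^0+N\xi(R(\cdot,\sigma^0))$ with $H^0$ independent of $\sigma^0$ and distributed according to $\bP$. Condition on $\sigma^0$. Split $\cS^n$ into at most $(N+1)^2$ sets $U$ on which $|\sigma|$ and $q=R(\sigma,\sigma^0)$ are constant. Fix one with $q\geq0$ and put $r:=\xi'(q)$.

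Apply Guerra's interpolation on $U$ between $\sqrt r\,z\cdot\sigma-r|\sigma|^2/2$ and $H^0$, subtracting half the variance at every stage. The derivative of the mean log partition function is $-\frac N2\bE\langle\xi(R_{12})-rR_{12}\rangle$. For $R_{12}\geq0$, convexity gives $\xi(R_{12})-rR_{12}\geq\xi(q)-rq$.

Negative overlaps are handled by Talagrand's positivity principle in the form of \cite{Pan}. It states that for every $\epsilon'>0$ there is a random function $\chi$ on the unit sphere, a mixture of centered Gaussian processes with variance bounded in terms of $\epsilon'$ alone, such that for every probability measure $\nu$ the measure $\nu_\chi\propto e^\chi\nu$ satisfies $\bE\nu_\chi^{\otimes2}(x\cdot x'\leq-\epsilon')\leq\epsilon'$. Adding $\chi(\sigma/|\sigma|)$ changes both endpoints of the interpolation by $O(1)$.

Finally, insert $r\sigma\cdot\sigma^0=Nrq$ and drop the constraint $\sigma\in U$. We obtain, uniformly in $U$,
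\[
\bE\log w_n(U)\leq\sum_{i\leq n}E\log\pi\big(e^{\sqrt rzs+rs\sigma_i^0-rs^2/2}\big)-\frac N2\big(rq-\xi(q)\big)+o(N).
\]
The average of each summand over $\sigma_i^0$ is $\psi(r)\geq0$, by the I-MMSE formula \cite{GSV}. The lemma follows from Hoeffding's inequality for the number of positive $\sigma_i^0$, Gaussian concentration, and a union bound over $U$.
\end{proof}

We also record a consequence of \eqref{eq:cov} for $k=1$ and $\xi'(0)=0$. Since $\pi$ is centered, $\bE_\Delta L(\sigma)L(\sigma')\leq1+C(R^2+1/N)$. Using $x\log x\leq x^2-x$, every probability measure $\nu$ on $\cS^n$ that is independent of $\Delta$ satisfies
\be\label{eq:ent}
\bE_\Delta\,\nu(L)=1,\qquad\bE_\Delta\,\nu(L)\log\nu(L)\leq C\big(\nu^{\otimes2}(R^2)+1/N\big).
\ee
For pure models, the next lemma is essentially contained in \cite{CHL,EKJ}.

\begin{lemma}\label{lem:contig}
If $\beta<\beta_c$, then $\log Z$ is tight under $\bP$. Consequently, an event that holds w.h.p.\ under $\bP^*$ also holds w.h.p.\ under $\bP$.
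\end{lemma}

\begin{proof}
Take $\epsilon$ from Proposition \ref{prop:contr}. Lemma \ref{lem:FP}, \eqref{eq:below} and the bound $\bP^*(Z_n\leq x)\leq x$ give $\EE_{n,\infty}\mathbf 1_{R>\epsilon/2}\leq e^{-cN}$. With $j=\lceil2\epsilon^{-1}\log N\rceil$, Proposition \ref{prop:contr} becomes $\rho_{n+2}(\infty)\leq\vartheta\rho_n(\infty)+C/N$. Hence $\rho_n(\infty)\leq C/N$ for all $n$. Since $Z_{n+1}=Z_n\mu_n(L)$, summing \eqref{eq:ent} over $n$ gives $\bE Z\log Z\leq C$.

We finish with a convexity argument of Talagrand. The function $\log Z$ is convex in the Gaussian couplings $g$, and $|\nabla\log Z|^2=N\mu^{\otimes2}(\xi(R))$ has bounded mean under $\bP^*$. So for large $C$ the set $U:=\{Z\geq1/4,\ |\nabla\log Z|\leq C\}$ has $\bP^*(U)\geq1/2$. The relative entropy of $\bP^*$ with respect to $\bP$ is bounded, so $\bP(U)\geq c$. By convexity, $\log Z\geq-\log4-C\operatorname{dist}(g,U)$, and Gaussian concentration controls the lower tail. Markov's inequality controls the upper tail. The last claim follows from $\bP(\cdot)\leq\bP(Z<x)+\bP^*(\cdot)/x$.
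\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Here $q_*=0$, so (a) follows from Proposition \ref{prop:tail} and Lemma \ref{lem:contig}.

For (b), take $\epsilon$ from Proposition \ref{prop:contr}, and apply Proposition \ref{prop:tail} with $q=\epsilon/2$ and $j=\lceil2\epsilon^{-1}\log N\rceil$. For large $N$ and all $T\geq N^{C_1}$ this gives $\rho_{n+2}(AT)\leq\vartheta\rho_n(T)+C/N$. Iterate $\lceil\log N/|\log\vartheta|\rceil$ times, or until at most one spin is left. We obtain $T=N^{C_2}$ such that
\be\label{eq:poly} \rho_n(T)\leq C/N\quad\text{for all }n\leq N. \ee

The algorithm is a sequential importance sampler in the tradition of \cite{Neal,RR}. One run starts from the empty configuration $\sigma^{(0)}$ and the weight $W_0=1$. For $n=0,\dots,N-1$ it does the following, with $k=1$.
\begin{enumerate}
\item Run $N$ independent copies of the Glauber dynamics of $\mu_n$ from $\sigma^{(n)}$ for time $T$. Let $\nu_n$ be the empirical measure of their endpoints.
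\item Draw $\sigma^{(n+1)}=(\sigma,s)$ with probability $\nu_n(\sigma)\pi(s)e^{\Delta(\sigma,s)}/\nu_n(L)$, and set $W_{n+1}:=W_n\nu_n(L)$.
\end{enumerate}
Let $E$ denote the expectation over the algorithm for fixed disorder. The dynamics preserves $w_n$, so induction gives
\be\label{eq:unb} E\big[W_n\mathbf 1_{\sigma^{(n)}=\sigma}\big]=w_n(\sigma). \ee
Thus, after weighting by $W_n$, the disorder and $\sigma^{(n)}$ have exactly the planted law. For this reason the equilibrium estimate \eqref{eq:poly} applies at every step. Together with \eqref{eq:mono}, it gives
\[ \bE E\big[W_n\,\nu_n^{\otimes2}(R^2)\big]\leq16/N+\rho_n(T)\leq C/N.\]
The pair $(W_n,\nu_n)$ is independent of the next field $\Delta$. By \eqref{eq:ent}, each step increases $\bE E\,W_n\log W_n$ by at most $C/N$. Therefore
\[ \bE E\,W_N\log W_N\leq C.\]

Now perform $N$ independent runs with results $(W^i,\sigma^i)$. Return $\widehat Z:=N^{-1}\sum_iW^i$, and return $\sigma^i$ with probability $W^i/(N\widehat Z)$. The expected cost is polynomial in $N$. Truncating the weights at $N^{1/4}$ gives
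\[ \bE E|\widehat Z-Z|\leq N^{-1/4}+2\,\bE E\,W_N\mathbf 1_{W_N>N^{1/4}}\leq C/\log N.\]
For any set $U$, \eqref{eq:unb} implies
\[
|\widehat\mu(U)-\mu(U)|=\Big|E\Big[\frac1N\sum_iW^i\mathbf 1_{\sigma^i\in U}\Big(\frac1{\widehat Z}-\frac1Z\Big)\Big]\Big|\leq\frac{E|\widehat Z-Z|}Z.
\]
Since $1/Z$ is tight by Lemma \ref{lem:contig}, both claims follow.
\end{proof}

\section{Proof of Theorem \ref{thm:2}}

Lemma \ref{lem:FP} provides a barrier below $q_*$ only if the dynamics spreads over enough configurations before it tries to cross. We derive this spreading from Proposition \ref{prop:tail}. We then follow the trapped state while an auxiliary field is turned off. First we need some information on the shape of $\Gamma$.

\begin{lemma}\label{lem:scalar}
The relations \eqref{eq:third} hold in case (B), and $\beta_d<\beta_c$ in case (P). In both cases, if $\beta>\beta_d$, there is $q_-\in(0,q_*)$ such that $d(q):=\Gamma^{-1}(q)-\xi'(q)$ is strictly increasing on $[q_-,v)$.
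\end{lemma}

\begin{proof}
With $h=\tanh^{-1}m$, a change of measure gives
\[ \Gamma'(r)=\frac{e^{-r/2}}{\cosh h}\,E\cosh^{-3}(h+\sqrt rz).\]
In particular, $\Gamma$ is analytic on $(0,\infty)$ and $\Gamma''(0)=2v^2(3m^2-1)$. The Fourier transform of $\cosh^{-3}$ is proportional to
\[ \frac{1+x^2}{\cosh(\pi x/2)}=\prod_{l\geq1}\Big(1+\frac{x^2}{(2l+1)^2}\Big)^{-1}.\]
Hence, as in \cite{BKS}, $\cosh^{-3}$ is proportional to the density of a centered Gaussian whose variance is a sum of independent exponential variables with means $2/(2l+1)^2$. This variance has a log-concave density $f$, and
\[ \Gamma'(r)=C\int_0^\infty\phi(r+u)\,e^{u/2}f(u)\,du,\qquad \phi(t):=t^{-1/2}e^{-h^2/(2t)-t/2}\,\mathbf 1_{t>0}.\]
Both $\phi$ and $e^{u/2}f(u)$ are integrable, and $\phi$ is unimodal. The convolution of a unimodal density with a log-concave one is unimodal \cite{Ib}. So $\Gamma'$ is unimodal.

If $m^2<1/3$, it follows that $\Gamma$ is concave, and this extends to $m^2=1/3$ by continuity. In case (B) we then have $\beta_d\geq1/v\geq\beta_c$, the second inequality by \eqref{eq:below}. If $m^2>1/3$ and $\beta=1/v$, then $\Phi(q)>0$ for small $q>0$, so $\beta_c<1/v$. In this case and in case (P) we have $\alpha<1$ at $\beta_d$. At that temperature $\Gamma(\xi'(q))\leq q$ for all $q$. The inequality is strict on some interval $(0,\delta]$, for all $\beta$ near $\beta_d$. By continuity, $\Phi$ stays negative on $(0,\infty)$ slightly above $\beta_d$. Thus $\beta_d<\beta_c$.

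Now let $\beta>\beta_d$. Then $d$ takes negative values, $d(0)=0$, and $d(q)\to\infty$ as $q\to v$. In case (B), $d'$ first decreases and then increases. So $d$ increases to the right of a global minimizer $q_-$, and strictly so by analyticity.

In case (P), both $\cosh^{-3}(e^y)$ and the density of $\log|z|$ are log-concave. By Pr\'ekopa's theorem, $\Gamma'(e^y)$ is log-concave, and hence so is $\Gamma(e^y)$. Therefore $\ell(q):=\log(\Gamma^{-1}(q)/\xi'(q))$ is convex in $\log q$. It is negative somewhere below its zero $q_*$, so $\ell\geq0$ and $\ell'>0$ on $[q_*,v)$. Then $d=\xi'(e^\ell-1)$ has a positive derivative on $[q_*,v)$, and also slightly below $q_*$.
\end{proof}

From now on we assume the hypotheses of Theorem \ref{thm:2}. For $t\geq0$, let $H_t$, $w^t$, $\bP_t^*$ and $\Phi_t$ refer to the system of $N$ spins with $\xi_t(q):=\xi(q)+tq$. By Lemma \ref{lem:scalar}, its largest fixed point $q_t$ is the unique solution of $d(q)=t$ in $[q_-,v)$. It increases continuously from $q_*$ to $v$, and it is the unique maximizer of $\Phi_t$ on $[q_-,4]$.

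The next lemma is an area argument in the spirit of \cite{MMU}. We write $\Ent$ for the Shannon entropy.

\begin{lemma}\label{lem:area}
Fix $t\geq0$. There are deterministic times $\tau^*_N\in[N^2,2N^2]$ with the following property. Let $K$ be the transition kernel of the dynamics of $H_t$ at time $\tau_N^*$, let $(\sigma^0,\sigma^1)$ be a stationary pair joined by $K$, and set
\[ \iota:=\frac1N\log\frac{w^t(\sigma^1)}{K(\sigma^0,\sigma^1)}.\]
Then $\liminf_N\bE_t^*\iota\geq\Phi_t(q_t)$.
\end{lemma}

\begin{proof}
In this proof, $\bE$ stands for $\bE_t^*$, while $\mu$ and $-\cL$ are the Gibbs measure and the generator of $H_t$. Let $\cD_\mu$ be the form \eqref{eq:dir} with weights $\mu$. Along the dynamics, the relative entropy of a density $f$ decreases at rate at least $4\cD_\mu(\sqrt f)$. Start from point masses and average over the starting point $\eta\sim\mu$. By reversibility,
\[ \int_0^\infty\sum_\eta\cD_\mu\Big(\sqrt{e^{-\tau\cL}(\cdot,\eta)}\Big)\,d\tau\leq\tfrac14\Ent(\mu)\leq N.\]
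So we can choose $\tau_N^*$ such that the functions $f_\eta:=\sqrt{K(\cdot,\eta)}$ satisfy $\bE\sum_\eta\cD_\mu(f_\eta)\leq1/N$.

For $u>0$, observe $y=u\sigma^1+\sqrt uz$ with an independent standard Gaussian vector $z$, and put $a_u:=\bE(\sigma^1\mid H_t,\sigma^0,y)$. The I-MMSE formula \cite{GSV} says that
\be\label{eq:immse}
\Ent(\sigma^1\mid H_t,\sigma^0)=\frac12\int_0^\infty\big(Nv-\bE|a_u|^2\big)\,du.
\ee
We claim that $\limsup_N\bE|a_u|^2/N\leq q_{t+u}$.

The conditional law $\mu'$ of $\sigma^1$ given $(H_t,y)$ is the Gibbs measure of $H_t+y\cdot\sigma-u|\sigma|^2/2$. This Hamiltonian has the law $\bP_{t+u}^*$. The form $\cD_\mu$ is concave in $\mu$, a fact also exploited in \cite{EKZ}, and $\bE(\mu'\mid H_t)=\mu$. Hence $\bE\sum_\eta\cD_{\mu'}(f_\eta)\leq1/N$. Run the dynamics of $\mu'$ from $\sigma^1$ for time $\sqrt N$ with fresh randomness, and call the endpoint $\tilde\sigma$. Then
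\[ \bE\sum_\eta\big(f_\eta(\sigma^1)-f_\eta(\tilde\sigma)\big)^2\leq2\sqrt N\;\bE\sum_\eta\cD_{\mu'}(f_\eta)\to0.\]
In other words, $K(\sigma^1,\cdot)$ and $K(\tilde\sigma,\cdot)$ are close in Hellinger distance. The former is the conditional law of $\sigma^0$ given $(H_t,y,\sigma^1,\tilde\sigma)$. So the laws of $(H_t,y,\sigma^0,\sigma^1)$ and $(H_t,y,\sigma^0,\tilde\sigma)$ are within $o(1)$ in total variation. With $\tilde a:=\bE(\tilde\sigma\mid H_t,y,\sigma^1)$, we get
\[ \bE|a_u|^2=\bE\,a_u\cdot\sigma^1=\bE\,a_u\cdot\tilde\sigma+o(N)=\bE\,a_u\cdot\tilde a+o(N).\]
The quantity $\bE|\tilde a|^2/N$ is the mean overlap of the dynamics of $\mu'$ at time $2\sqrt N$. By Proposition \ref{prop:tail}, it is at most $q_{t+u}+o(1)$. The claim follows from Cauchy-Schwarz.

We also have $N^{-1}\bE\log w^t(\sigma^1)\to\frac12\xi_t(v)-\Ent(\pi)$. Fatou's lemma in \eqref{eq:immse} now gives
\[ \liminf_N\bE\iota\geq\frac12\xi_t(v)-\Ent(\pi)+\frac12\int_t^\infty(v-q_u)\,du.\]
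The right side equals $\Phi_t(q_t)$. Indeed, both have derivative $q_t/2$ in $t$, the latter by the envelope theorem. Their difference vanishes as $t\to\infty$, because $q_t\to v$ and $rv/2-\psi(r)\to\Ent(\pi)$ as $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Call $t\geq0$ trapping if, for every sequence $\tau_N\in[N^2,2N^2]$, the stationary dynamics of $H_t$ satisfies $R(\sigma(0),\sigma(\tau_N))\geq q_-$ w.h.p.\ under $\bP^*_t$. We first show that $t=0$ is trapping.

\emph{Step 1: a strong field is trapping.} Under $\bP_t^*$, the linear part of $H_t$ is a Gaussian observation of $\sigma(\tau)$ with signal-to-noise ratio $t$, for each fixed $\tau$. The posterior mean $a$ based on this observation alone satisfies $|\sigma(\tau)-a|^2/N\to v-\Gamma(t)$, and also $|\sigma(\tau)|^2/N\to v$. By the triangle inequality,
\[ R(\sigma(0),\sigma(\tau))\geq v-2(v-\Gamma(t))-o_P(1).\]
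So some large $t_0$ is trapping.

Fix $0<\epsilon<(q_*-q_-)/6$. By compactness there is $\gamma>0$ such that
\[ \Phi_t(q)\leq\Phi_t(q_t)-4\gamma\quad\text{whenever }t\leq t_0,\ q\in[q_-,4]\text{ and }|q-q_t|\geq\epsilon.\]
Define the barrier around a configuration $\eta$ by
\[ \cA_t(\eta):=\{\sigma:R(\sigma,\eta)\geq q_-,\ |R(\sigma,\eta)-q_t|\geq\epsilon\}.\]
By Lemma \ref{lem:FP}, we have w.h.p.
\be\label{eq:barrier} w^t(\cA_t(\sigma^0))\leq e^{N(\Phi_t(q_t)-3\gamma)}. \ee

\emph{Step 2: a trapped state has maximal free energy.} Let $t\leq t_0$ be trapping, and take $K,\sigma^0,\sigma^1,\iota$ from Lemma \ref{lem:area}. For any set $U$ that depends on $(H_t,\sigma^0)$, the definition of $\iota$ gives
\be\label{eq:iota} \bP_t^*\big(\sigma^1\in U,\ N\iota>\log w^t(U)+x\big)\leq e^{-x}. \ee
Take $U=\cS^N$ and use $\bP_t^*(w^t(\cS^N)>e^{Nx})\leq e^{N(\xi_t(4)-x)}$. This shows that the positive part of $\iota$ is uniformly integrable. The choice $U=\{R(\cdot,\sigma^0)\geq q_-\}$ and Lemma \ref{lem:FP} give $\iota\leq\Phi_t(q_t)+o_P(1)$. Combined with Lemma \ref{lem:area}, these two facts prove the first statement in
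\be\label{eq:conv} \iota\to\Phi_t(q_t)\quad\text{and}\quad R(\sigma^0,\sigma^1)\to q_t\quad\text{in probability}. \ee
The second follows from \eqref{eq:barrier} and \eqref{eq:iota} with $U=\cA_t(\sigma^0)$, for arbitrarily small $\epsilon$.

\emph{Step 3: lowering the field.} Let $t\leq t_0$ be trapping, and let $t'=t-u\geq0$ with $0\leq u\leq\kappa$. Draw $H_{t'}$ from $\bP_{t'}^*$ and $\sigma^1$ from its Gibbs measure. Set
\[ y:=u\sigma^1+\sqrt uz,\qquad H_t:=H_{t'}+y\cdot\sigma-u|\sigma|^2/2,\qquad \sigma^0\sim K(\sigma^1,\cdot).\]
Then $H_t$ has the law $\bP_t^*$, and given $(H_{t'},y)$ the pair $(\sigma^0,\sigma^1)$ is as in Step 2. W.h.p.\ we have $\max|H_t-H_{t'}|\leq C\sqrt\kappa N\leq\gamma N/2$, for a small $\kappa$ that depends only on $\gamma$.

Given $(H_{t'},y,\sigma^0)$, the law of $\sigma^1$ restricted to $\{\iota\geq\Phi_t(q_t)-\gamma\}$ is bounded by $e^{-N(\Phi_t(q_t)-\gamma)}w^t$. Run the dynamics of $H_{t'}$ from $\sigma^1$. It preserves $w^{t'}$ and updates at total rate $N$. By \eqref{eq:barrier} and \eqref{eq:conv}, uniformly in $\tau$,
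\be\label{eq:hit}
\begin{split}
\bP^*\big(\text{the run is in }\cA_t(\sigma^0)\text{ at time }\tau\big)&\leq e^{-\gamma N}+o(1),\\
\bP^*\big(\text{the run visits }\cA_t(\sigma^0)\text{ by time }\tau\big)&\leq(1+N\tau)e^{-\gamma N}+o(1).
\end{split}
\ee
One update changes an overlap by at most $4/N$. So w.h.p.\ the overlap of the run with $\sigma^0$ stays within $\epsilon$ of $q_t$ until time $e^{\gamma N/2}$.

It remains to remove the reference point $\sigma^0$. Let $\tau_N\to\infty$ with $\tau_N\leq2N^2$. Let $\sigma^2,\sigma^3$ be the endpoints of two independent such runs of duration $\tau_N/2$. They form a stationary pair for $H_{t'}$ at time difference $\tau_N$. Put $a:=\sum_\sigma K(\sigma^1,\sigma)\sigma$, which is the mean of $\sigma^0$ given all the other variables. Averaging over $\sigma^0$, we find
\[ R(a,\sigma^i)\geq q_t-\epsilon-o_P(1),\qquad i=2,3.\]
Proposition \ref{prop:tail}, applied to $\xi_t$ at time $2\tau_N^*$ and to $\xi_{t'}$ at time $\tau_N$, gives
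\[ R(a,a)\leq q_t+o_P(1),\qquad R(\sigma^2,\sigma^3)\leq q_t+o_P(1).\]
Thus the bounded variable $Y:=R(\sigma^2-a,\sigma^3-a)$ is at most $2\epsilon+o_P(1)$. Its moments are nonnegative, because $\sigma^2-a$ and $\sigma^3-a$ are conditionally i.i.d. Hence $\limsup_N\bP^*(Y<-3\epsilon)\leq(2/3)^l$ for every odd $l$, and so $Y\geq-3\epsilon$ w.h.p. It follows that
\be\label{eq:low}
R(\sigma^2,\sigma^3)=Y+R(a,\sigma^2)+R(a,\sigma^3)-R(a,a)\geq q_t-5\epsilon-o_P(1).
\ee
In particular, $t'$ is trapping. Since $\kappa$ does not depend on $t$, finitely many steps show that $0$ is trapping.

From now on $t=t'=0$, and $\epsilon$ may be arbitrarily small. By Lemma \ref{lem:contig}, the conclusions above that hold w.h.p.\ also hold under $\bP$.

\emph{Proof of (a).} For $\tau_N\leq2N^2$, the claim follows from \eqref{eq:low} and Proposition \ref{prop:tail}. For later times, regard the run from $\sigma^1$ as the continuation of the trajectory from $\sigma^0=\sigma(0)$. The second bound in \eqref{eq:hit}, for one fixed $\epsilon$, keeps the overlap above $q_-$ until time $e^{cN}$. The first bound, for arbitrarily small $\epsilon$, then shows that the overlap at time $\tau_N$ tends to $q_*$.

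\emph{Proof of (b).} Let $\cB(\eta):=\{\sigma:|R(\sigma,\eta)-q_*|<\epsilon\}$ and $\delta:=\min(\epsilon,\gamma)/3$. Call $\eta$ good if
\[ \mu(\cB(\eta))\leq e^{-N(\Sigma-\epsilon)}\quad\text{and}\quad\mu(\cA_0(\eta))\leq e^{-N(\Sigma+3\gamma)}.\]
By Lemmas \ref{lem:FP} and \ref{lem:contig} and by \eqref{eq:conv}, w.h.p.\ $\sigma^1$ is good, lies in $\cB(\sigma^0)$, and satisfies $K(\sigma^0,\sigma^1)\leq e^{N(\Sigma+\delta)}\mu(\sigma^1)$. Summing over $\sigma^1$, we see that w.h.p.\ the good points of $\cB(\sigma^0)$ have $\mu$-mass at least $\frac12e^{-N(\Sigma+\delta)}$.

Draw $\lceil e^{N(\Sigma+2\delta)}\rceil$ independent points from $\mu$, and let $\eta_1,\eta_2,\dots$ be the good ones. The relation $\eta\in\cB(\sigma)$ is symmetric, so $\bigcup_i\cB(\eta_i)$ has mass $1-o_P(1)$. The set $\cA:=\bigcup_i\cA_0(\eta_i)$ has mass at most $e^{-2\gamma N}$ for large $N$. Define
\[ \cC_i:=\cB(\eta_i)\setminus\Big(\cA\cup\bigcup_{l<i}\cB(\eta_l)\Big),\qquad b:=\frac{q_*-q_-}{20}.\]
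A point within Hamming distance $2bN$ of $\cB(\eta_l)$ has overlap at least $q_-$ with $\eta_l$, so it lies in $\cB(\eta_l)\cup\cA$. Hence two points outside $\cA$ at distance at most $2bN$ belong to exactly the same sets $\cB(\eta_l)$. It follows that the $\cC_i^+$ are disjoint and that $\cC_i^+\setminus\cC_i\subset\cA$.

Finally, discard the clusters with $\mu(\cC_i)<e^{-N(\Sigma+3\delta)}$ and those with $\mu(\cC_i^+\setminus\cC_i)>e^{-\gamma N}\mu(\cC_i)$. This removes a mass of at most $2e^{-\delta N}+e^{-\gamma N}$, and the remaining clusters satisfy (b).

\emph{Proof of (c).} We show that the perturbation reshuffles the cluster weights, following an idea of \cite{EMS2}. Take the clusters just constructed, with $\epsilon\leq1/4$, and condition on them and on $X$. Denote the perturbed weights by $\tilde w$ and their sum by $\tilde Z$. For each $i$, write
\[ X'(\sigma)=\zeta\,\frac{\sqrt N\,\xi(R(\sigma,\eta_i))}{\sqrt{\xi(R(\eta_i,\eta_i))}}+X''(\sigma),\]
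where $\zeta$ is a standard Gaussian independent of $X''$. On $\cC_i^+$ we have $R(\cdot,\eta_i)\geq q_->0$. So $\log\tilde w(\cC_i^+)$ has derivative at least $c'\sqrt N$ in $\zeta$, with $c'>0$ depending on $\theta$. Therefore
\[ \big|\log\tilde w(\cC_i^+)-\log w(\cC_i)\big|\leq2N^{1/4}\]
has conditional probability $O(N^{-1/4})$, and the clusters for which it occurs have total $\mu$-mass $o_P(1)$.

By Lemma \ref{lem:contig}, $|\log(\tilde Z/Z)|\leq N^{1/4}$ w.h.p. For all other clusters, $\mu(\cC_i)$ and $\mu^\theta(\cC_i^+)$ then differ by a factor of at least $\exp(N^{1/4})$. Hence
\[ \sum_i\min\big(\mu(\cC_i),\mu^\theta(\cC_i^+)\big)=o_P(1).\]
In every coupling of $\mu$ and $\mu^\theta$, the probability of a Hamming distance at most $bN$ is bounded by this sum plus $\epsilon$. This proves (c).
\end{proof}

\end{document}
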